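# GLEAN: Gaussian-lifted Newton methods for distributed minimax optimization with unbalanced dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order methods need about $\epsilon^{-2/7}$ iterations for convex minimization, but about $\epsilon^{-2/5}$ for convex–concave minimax problems with two high-dimensional players. We show that the rate of minimization is attainable when the maximizing player has few variables and each round may average derivatives over that player.

We consider unconstrained strongly convex–strongly concave problems with a Lipschitz gradient and an $xx$-Hessian that is Lipschitz in $x$. Our method, GLEAN, converges from any starting point in $\tilde O(T+n_y^{3/4}\sqrt T)$ communication rounds. Here $T\asymp1+(\kappa_HD)^{2/7}$, $\kappa_H$ is the Hessian condition number, and $D$ bounds the initial distance. The gradient condition number enters only through logarithms, and the clients need not be similar.

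In each round a client sends the gradient and Hessian of a Gaussian average of its objective over $y$. This takes $O(n_x^2)$ numbers when $n_y^2\le n_x$, and a polynomial batch of ordinary queries can replace the average. For $n_y\le T^{2/3}$, large $n_x$, an ill-conditioned gradient and high accuracy, the bound is optimal up to logarithms among deterministic second-order methods that query one value of $x$ per round.

**Keywords** Distributed optimization · Minimax optimization · Second-order methods · Path following

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}}f(x,y)=\frac1m\sum_{i=1}^mf^i(x,y),\tag{1}$$

where client $i$ holds $f^i$ and communicates with a server. In AUC maximization, fair classification and learning under a few constraints, the dimensions are unbalanced: $n_x\gg n_y$.

Xiao et al. (2025) exploited this structure in PANDA, a distributed Newton method that exchanges the small Hessian blocks exactly and approximates the large one. Like the partial quasi-Newton method of Liu et al. (2022), PANDA has a local guarantee. That guarantee does not say how many rounds are needed to reach the region of fast convergence.

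For minimization, the global question is settled. The optimal second-order rate is $\epsilon^{-2/7}$ (Monteiro & Svaiter, 2013; Arjevani et al., 2019). For convex–concave problems in high dimension it is $\epsilon^{-2/5}$, up to logarithms; see Chen et al. (2026), Li et al. (2026) and the upper bound cited there.

When $n_y$ is small, one can run a cutting-plane method in $y$ around a fast solver in $x$ (Gladin et al., 2021). This multiplies the cost of minimization by $n_y$. For first-order methods, Fomin and Gasnikov (2026) reduced the factor to $\sqrt{n_y}$. Lezane et al. (2026) obtained the accelerated first-order rate when the coupling is affine in $y$ and its Jacobian is available. This leaves the following question: *for a general coupling, can a Newton-type method solve an unbalanced minimax problem globally in as few rounds as a minimization problem?*

We show that it can. We replace $y$ by a Gaussian random vector and let the maximizing player choose its mean and covariance, with a reward for entropy. Near its saddle point, the lifted problem behaves like a self-concordant one. This requires no bound on any third derivative involving $y$.

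**Table 1** Rounds needed for accuracy $\epsilon$ on smooth convex–concave problems, after regularization where required. Only the dependence on $\epsilon$ and $n_y$ is shown, without logarithms.

| Method | Rounds | Information per round |
|---|---|---|
| Optimal method for arbitrary dimensions (see Li et al., 2026) | $\epsilon^{-2/5}$ | Hessian at a point |
| Fomin and Gasnikov (2026) | $n_y+\sqrt{n_y/\epsilon}$ | Gradient at a point |
| Cutting planes around accelerated Newton | $n_y\,\epsilon^{-2/7}$ | Hessian at a point |
| GLEAN (Corollary 4.2) | $\epsilon^{-2/7}+n_y^{3/4}\epsilon^{-1/7}$ | Hessian averaged over $y$ |

### 1.1 Contribution

All minimax results use Assumption 2.1 or its convex–concave version.

(a) We prove that the Hessian of the lifted problem is stable on an explicit ellipsoid around its saddle point (Theorem 3.2). The loss due to the dimension is only $n_y^{1/4}$, up to logarithms in the condition number.

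(b) We develop GLEAN (Gaussian-LiftEd Accelerated Newton) and prove the global bound $\tilde O(T+n_y^{3/4}\sqrt T)\le\tilde O(T+n_y^{3/2})$ (Theorem 4.1). Proposition 4.3 gives the regime in which it is optimal.

(c) We implement GLEAN with polynomial batches of ordinary queries. If the local $xx$-Hessians are spectrally similar everywhere, we also implement it without sending them. As a special case, Lipschitz convex minimization in $k$ dimensions takes $\tilde O(k^{3/4})$ rounds of $\mathrm{poly}(k/\epsilon)$ subgradient queries.

Our bounds count rounds. They do not improve the total number of pointwise queries, and we do not know whether the exponent $3/4$ is optimal.

Several ingredients are known:

- The lifted objective and its concavity come from Gaussian variational inference (Opper & Archambeau, 2009; Challis & Barber, 2013).
- Following its solution is interior-point path following (Nesterov & Nemirovskii, 1994), in the spirit of the entropic barrier (Bubeck & Eldan, 2015) and the barrier of Lee and Sidford (2019).
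- The outer loop is the accelerated proximal point method (Güler, 1992; Beck & Teboulle, 2009). As in Kovalev and Gasnikov (2022), we fix its parameters in advance and bound the inner work on average.

**Organization** Section 2 gives the setting and a lemma on Gaussian averages. Section 3 analyzes the lifted problem. Section 4 presents GLEAN and its extensions, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|v\|_A^2=v^\top Av$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 2.1** The function $f$ is $\mu$-strongly convex in $x$, $\mu$-strongly concave in $y$, and has an $L$-Lipschitz gradient. For every $y$, the map $x\mapsto\nabla^2_{xx}f(x,y)$ is $L_H$-Lipschitz. Each $f^i$ is twice continuously differentiable with a bounded Hessian. The starting point $(x_0,y_0)$ is within distance $D$ of the saddle point $(x^*,y^*)$. The constants $\mu,L,L_H,D$ are known.

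Given a relative accuracy $\epsilon\in(0,1)$, set

$$k=n_y,\quad\kappa=\frac L\mu,\quad\kappa_H=\frac{L_H}\mu,\quad\ell=2\log(e\kappa),\quad T=6+\lceil(\kappa_HD)^{2/7}\rceil,\quad P=\frac{C_0\kappa kT}\epsilon.$$

The constants $C_0,C_1,C_2$ are absolute and are chosen sufficiently large in this order. The notation $\tilde O$ hides powers of $\log P$. We put $\Phi(x)=\max_yf(x,y)$ and $f^*=f(x^*,y^*)$.

Let $\Theta$ be the set of pairs $\theta=(b,S)$, where $b\in\mathbb R^k$ and $S$ is a lower triangular $k\times k$ matrix with positive diagonal. Let $\gamma_\theta$ be the density of $b+S\xi$, where $\xi$ is standard Gaussian, and let $\mathbb E_\theta$ be expectation under it. A direction in $\Theta$ is written $w=(u,W)$, with $|w|^2=\|u\|^2+\|W\|_F^2$.

**Communication model.** In one round, the server broadcasts $(x,\theta)$. Each client returns the gradient and Hessian of $(x,\theta)\mapsto\mathbb E_\theta f^i(x,y)$, which consist of $O((n_x+k^2)^2)$ real numbers. Local computation is free.

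We allow errors. Put $\varepsilon=DP^{-C_1}$. An answer is *accurate* if the averaged gradient has error at most $\mu\varepsilon P^{-C_1}$ and the averaged Hessian has spectral error at most $\mu/20$.

### 2.2 Gaussian averages

Call $h:\mathbb R^k\to[0,\infty)$ *tame* if $h(y)=v(y)^\top G(y)v(y)$, where $v$ is affine and $G_0\preceq G(y)\preceq\kappa G_0$ for a fixed $G_0\succ0$. We write $\|q\|_r$ for the $L^r$ norm under the Gaussian in question.

**Lemma 2.2** *Let $h$ be tame.*

*(a) For any Gaussian and any polynomial $q$ of degree $d$, we have $\mathbb E[|q|h]\le e\,\ell^{d/2}\|q\|_2\,\mathbb Eh$.*

*(b) If $\|S^{-1}\|\le2$, then $\partial_w\gamma_\theta=q_1\gamma_\theta$ and $\partial_w^2\gamma_\theta=q_2\gamma_\theta$. Here $q_1,q_2$ are polynomials of degrees at most $2$ and $4$, with $\|q_1\|_2\le C|w|$ and $\|q_2\|_2\le C|w|^2$.*

*(c) If $\ell|w|\le1$, then $\mathbb E_{(0,I)+w}h$ and $\mathbb E_{(0,I)}h$ differ by a factor of at most $e^{C\ell|w|}$.*

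## 3 The analysis framework of the Gaussian-lifted Newton method

Let $\omega=(c,\sigma,\tau,\nu)$, with $c\in\mathbb R^{n_x}$, $\sigma,\tau>0$ and $\nu>-\mu$. Write $\lambda=1/\sigma$ and $f_\nu=f-\frac\nu2\|y-y_0\|^2$. The lifted objective is

$$\Psi_\omega(x,\theta)=\mathbb E_\theta f_\nu(x,y)+\tau\log\det S+\frac\lambda2\|x-c\|^2.\tag{2}$$

It is strongly convex in $x$ and strongly concave in $\theta$. Denote its saddle point by $z_\omega=(x_\omega,\theta_\omega)$ and its value by $V(\omega)$. At $z_\omega$, put

$$A=\nabla^2_{xx}\Psi_\omega,\qquad B=-\nabla^2_{\theta\theta}\Psi_\omega,\qquad N=\operatorname{diag}(A,B).$$

**Lemma 3.1** *The saddle point exists, and there*

$$S^\top\,\mathbb E_\theta[-\nabla^2_{yy}f_\nu]\,S=\tau I.\tag{3}$$

*If $\nu\ge0$, then $\|S\|^2\le\tau/\mu$ and $\mu I\preceq N\preceq2(L+\nu+\lambda)I$. Moreover, for every $x$,*

$$\frac{k\tau}2\log\frac\tau{e(L+\nu)}\le\max_\theta\big\{\mathbb E_\theta f_\nu(x,y)+\tau\log\det S\big\}-\max_yf_\nu(x,y)\le\frac{k\tau}2\log\frac\tau{e(\mu+\nu)}.\tag{4}$$

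The next theorem is the main structural result.

**Theorem 3.2** *There is an absolute constant $\eta>0$ with the following property. Under Assumption 2.1, let $\nu\ge0$ and*

$$\varrho(\omega)=\eta\min\Big\{\frac{\lambda^{3/2}}{L_H},\ \frac{\tau^{1/2}}{\ell^{3/2}k^{1/4}}\Big\}.$$

*Every $z$ with $\|z-z_\omega\|_N\le\varrho(\omega)$ lies in $\mathbb R^{n_x}\times\Theta$, has $\|S\|\le2\sqrt{\tau/\mu}$, and satisfies*

$$\big\|N^{-1/2}\big(\nabla^2\Psi_\omega(z)-\nabla^2\Psi_\omega(z_\omega)\big)N^{-1/2}\big\|\le\tfrac1{20}.$$

*The same estimate holds for the $xx$-block whenever $\sqrt\lambda\|x-x_\omega\|\le\varrho(\omega)$ and $\|\theta-\theta_\omega\|_B\le\varrho(\omega)$.*

To measure the cost of changing $\omega$, define

$$\mathcal L_\omega(p,\theta)=\min_x\Big\{\mathbb E_\theta f_\nu(x,y)+\tau\log\det S+\langle p,c-x\rangle-\frac\sigma2\|p\|^2\Big\}.$$

Since $\langle p,c-x\rangle-\frac\sigma2\|p\|^2\le\frac\lambda2\|x-c\|^2$, we have $\mathcal L_\omega\le V(\omega)$. Equality holds at $(p_\omega,\theta_\omega)$, where $p_\omega=\lambda(c-x_\omega)$. The function $\mathcal L_\omega(p,\theta)$ is affine in $\omega$, so $V$ is convex. Its symmetrized Bregman divergence is

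$$\mathsf d(\omega,\omega')=\big[V(\omega')-\mathcal L_{\omega'}(p_\omega,\theta_\omega)\big]+\big[V(\omega)-\mathcal L_\omega(p_{\omega'},\theta_{\omega'})\big].$$

**Algorithm 1** $\mathrm{MOVE}(\omega,\omega',\hat z)$, where $\hat z=(\hat x,\hat\theta)$

1. Set $x=c'-(\sigma'/\sigma)(c-\hat x)$ and $\theta=\hat\theta$.
2. Take one Newton step for $\Psi_{\omega'}$ in $x$ alone.
3. Take $\lceil C_2\log P\rceil$ Newton steps for $\Psi_{\omega'}$ in $(x,\theta)$.
4. If the computed gradient has norm at most $\mu\varepsilon/2$, return $(x,\theta)$.
5. Otherwise set $\omega''=(\omega+\omega')/2$ and return $\mathrm{MOVE}(\omega'',\omega',\mathrm{MOVE}(\omega,\omega'',\hat z))$.

Steps 1–4 form a *trial*. A trial fails immediately, and passes to Step 5, if a Newton system is singular or an iterate has $\theta\notin\Theta$ or $\|S\|>2\sqrt{\tau'/\mu}$.

Call $\omega$ *admissible* if $\mu\le\lambda\le\mu P^6$, $0\le\nu\le\mu P^6$ and $P^{-6}\le\tau/(\mu D^2)\le P^6$.

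**Theorem 3.3** *Suppose that Assumption 2.1 holds and all answers are accurate. Let $\omega,\omega'$ be admissible, with $\sigma'/\sigma\in[1/2,2]$, and let $\|\hat z-z_\omega\|\le\varepsilon$. Let $\varrho$ be the minimum of $\varrho(\cdot)$ on the segment $[\omega,\omega']$. Then MOVE returns a point within $\varepsilon$ of $z_{\omega'}$ after*

$$O\Big(\big(1+\sqrt{\mathsf d(\omega,\omega')}/\varrho\big)\log P\Big)$$

*rounds.*

## 4 Gaussian-lifted Newton methods for distributed minimax optimization

### 4.1 The GLEAN algorithm

GLEAN runs $J=\lceil5\log_2P\rceil$ stages, each of which halves a bound on the primal gap. Stage $j$ uses

$$\Delta_j=2^{-j}LD^2P^2,\qquad R_j^2=\min\Big\{4D^2,\frac{2\Delta_j}\mu\Big\},\qquad\lambda_j=\frac{T^2\Delta_j}{16R_j^2},\qquad\tau_j=\frac{\Delta_j}{32Jk\ell}.$$

**Algorithm 2** $\mathrm{GLEAN}(x_0,y_0,\epsilon)$

1. Set $\omega=(x_0,1/\lambda_0,\tau_0,\lambda_0)$. Run Step 3 of MOVE from $(x_0,y_0,\sqrt{\tau_0/\lambda_0}\,I)$.
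2. Use MOVE to halve $\nu$ until $\nu\le\mu$, and then once more to set $\nu=0$. Put $\hat x_0=x_0$.
3. For $j=0,\dots,J-1$:
   - Set $\hat x_{-1}=\hat x_0$.
   - For $t=0,\dots,T-1$, set $c_t=\hat x_t+\frac{\max\{t-1,0\}}{t+2}(\hat x_t-\hat x_{t-1})$. MOVE to $(c_t,1/\lambda_j,\tau_j,0)$, and call the $x$-part of the result $\hat x_{t+1}$.
   - Rename $\hat x_T$ as $\hat x_0$.
4. Return the last $x$ and the last Gaussian mean $b$.

### 4.2 Convergence analysis of GLEAN

**Theorem 4.1** *Under Assumption 2.1 and with accurate answers, GLEAN returns a point within $\epsilon D$ of $(x^*,y^*)$. It uses*

$$O\big(T\log^2P+n_y^{3/4}\sqrt T\,\log^{9/2}P\big)$$

*communication rounds.*

The proof shows that the divergences of all $T$ moves in a stage sum to $O(\Delta_j)$. Theorem 3.3 and the Cauchy–Schwarz inequality then give the bound.

**Corollary 4.2** *Replace strong convexity and strong concavity in Assumption 2.1 by convexity and concavity, and suppose that some saddle point lies within $D$ of the start. For $0<\epsilon\le LD$, a point with $\|\nabla f\|\le\epsilon$ can be found in $\tilde O(T+n_y^{3/4}\sqrt T)$ rounds. Here $T=1+(L_HD^2/\epsilon)^{2/7}$, and $\tilde O$ hides powers of $\log(2n_yTLD/\epsilon)$.*

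Call a method a *single-$x$ method* if each round accesses only values, gradients and Hessians of $f$ at one point $x$ and arbitrarily many points $y$. GLEAN with exact averages is a deterministic single-$x$ method.

**Proposition 4.3** *Suppose that $\kappa_HD\ge C$, $\kappa\ge T^2$, $\epsilon\le1/(C\sqrt\kappa\,\kappa_HD)$ and $n_x$ is sufficiently large. Every deterministic single-$x$ method needs $\Omega(T)$ rounds on some problem satisfying Assumption 2.1. In this regime, Theorem 4.1 is therefore optimal up to logarithms whenever $n_y\le T^{2/3}$.*

### 4.3 Extensions to sampled and partially approximate Newton steps

**Proposition 4.4** *Under Assumption 2.1, replace the averages in each round by sample averages over $(n_x+n_y)P^{O(1)}/\delta$ fresh points $y$, common to all clients. Then the conclusion of Theorem 4.1 holds with probability at least $1-\delta$.*

The next result uses the harmonic mean of local Hessians, as do GIANT (Wang et al., 2018) and PANDA.

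**Proposition 4.5** *In addition to Assumption 2.1, suppose that $\frac12\nabla^2_{xx}f\preceq\nabla^2_{xx}f^i\preceq\frac32\nabla^2_{xx}f$ at every point and for every $i$. Then GLEAN can be run with messages of $O(n_xn_y^2+n_y^4)$ numbers, at the cost of a factor $O(\log P)$ in the number of rounds.*

Theorem 4.1 has content even when the large block is trivial.

**Corollary 4.6** *Let $\varphi:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz, and let $\epsilon\in(0,1)$. With probability at least $2/3$, an $\epsilon$-minimizer of $\varphi$ over the unit ball can be found in $O(k^{3/4}\log^5(2k/\epsilon))$ rounds of $\mathrm{poly}(k/\epsilon)$ parallel subgradient queries.*

The earlier upper bounds known to us for small $\epsilon$ are $\tilde O(k)$, by cutting planes, and $\tilde O(k^{1/3}\epsilon^{-2/3})$, by Bubeck et al. (2019). The latter paper also proves a lower bound of $\tilde\Omega(\sqrt k)$ rounds for small $\epsilon$.

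## 5 Conclusion

When rounds may average over a sufficiently low-dimensional maximizing player, second-order minimax optimization has the global round complexity of convex minimization, up to logarithms. Two questions remain open. The first is whether $n_y^{3/4}$ can be lowered to $\sqrt{n_y}$. The second is the optimal dependence on $n_y$ when each round allows only one pointwise query.

## Appendix A The proof of Lemma 2.2

(a) The vector $Z=G_0^{1/2}v(y)$ is Gaussian, so $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Hence $\|h\|_2\le\sqrt3\,\kappa\|h\|_1$. Let $\ell'$ be the conjugate exponent of $\ell$. Interpolation gives

$$\|h\|_{\ell'}\le\|h\|_1^{1-2/\ell}\|h\|_2^{2/\ell}\le e\|h\|_1.$$

Gaussian hypercontractivity states that $\|q\|_\ell\le(\ell-1)^{d/2}\|q\|_2$ for $\ell\ge2$ (Janson, 1997, Chapter 5). Hölder's inequality completes the proof.

(b) Put $\xi=S^{-1}(y-b)$, $\tilde W=S^{-1}W$ and $v=S^{-1}u+\tilde W\xi$. Differentiating $\log\gamma_{\theta+sw}(y)$ twice in $s$ gives

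$$q_1=\xi^\top v-\operatorname{tr}\tilde W,\qquad q_2=q_1^2-\|v\|^2-2\xi^\top\tilde Wv+\operatorname{tr}\tilde W^2.$$

The norm bounds follow from $\|\xi^\top M\xi-\operatorname{tr}M\|_2\le\sqrt2\|M\|_F$, from $|\operatorname{tr}\tilde W^2|\le\|\tilde W\|_F^2$, and from hypercontractivity. These formulas do not require $W$ to be triangular.

(c) Since $|w|\le1/2$, part (b) applies along the whole segment. Together with (a), it gives $\big|\frac d{ds}\log\mathbb E_{(0,I)+sw}h\big|\le C\ell|w|$. Integrate over $s\in[0,1]$. □

## Appendix B The proofs of Section 3

### B.1 The proof of Lemma 3.1

The function $\min_x\Psi_\omega(x,\cdot)$ is strongly concave and tends to $-\infty$ at the boundary of $\Theta$. Its maximizer, together with the corresponding minimizing $x$, is the saddle point.

The objective depends on $S$ only through $SS^\top$. The optimal triangular $S$ is therefore also optimal among all invertible matrices, with $\log|\det S|$ in place of $\log\det S$. Thus $\mathbb E[\nabla_yf_\nu\,\xi^\top]+\tau S^{-\top}=0$. Gaussian integration by parts gives (3), and hence

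$$\frac\tau{L+\nu}I\preceq S^\top S\preceq\frac\tau{\mu+\nu}I.$$

We have

$$w^\top Bw=\mathbb E\big[(u+W\xi)^\top(-\nabla^2_{yy}f_\nu)(u+W\xi)\big]+\tau\sum_iW_{ii}^2/S_{ii}^2.$$

Each $S_{ii}$ is an eigenvalue of $S$, so $S_{ii}^2\ge\tau/(L+\nu)$. This proves the bounds on $N$.

For the lower bound in (4), take $b=\arg\max_yf_\nu(x,y)$ and $S=\sqrt{\tau/(L+\nu)}\,I$. For the upper bound, use $\mathbb E_\theta f_\nu\le\max_yf_\nu-\frac{\mu+\nu}2\|S\|_F^2$ and maximize over $S$. □

### B.2 The proof of Theorem 3.2

Write $z_\omega=(x_\circ,\theta_\circ)$ and $\varrho=\varrho(\omega)$. The substitution $y=b_\circ+S_\circ y'$ acts affinely on $\Theta$, preserves triangularity, and leaves the Hessian estimate unchanged. We may therefore assume that $\theta_\circ=(0,I)$.

Put $Q(y)=-\nabla^2_{yy}f_\nu(x_\circ,y)$. By (3), $\mathbb EQ(\xi)=\tau I$. Quadratic forms of $Q$, or of $\nabla^2_{xx}f(x,\cdot)$, in affine vector fields are tame. In this proof, $C$ does not depend on $\eta$.

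**Step 1: $B$ controls the change of the Gaussian.** We claim that

$$\tau\|W\|_F^2\le2\|w\|_B^2,\qquad\tau|w|^2\le C\ell\sqrt k\,\|w\|_B^2.\tag{5}$$

Regard $\Psi_\omega(x_\circ,\cdot)$ as a smooth function of the mean and covariance. The point $(0,I)$ is critical. The second derivative along a curve through this point therefore depends only on the velocity of the curve, which is $(u,W+W^\top)$.

We may thus replace $W$ by $M=(W+W^\top)/2$, which gives

$$\|w\|_B^2=\mathbb E\big[(u+M\xi)^\top Q(u+M\xi)\big]+\tau\|M\|_F^2.\tag{6}$$

For triangular $W$ we have $\|M\|_F^2\ge\frac12\|W\|_F^2$. This proves the first claim.

Integration by parts gives

$$-\frac d{ds}\mathbb Ef_\nu\big(x_\circ,(I+sM)\xi\big)=\operatorname{tr}\Big(M\,\mathbb E\big[Q((I+sM)\xi)\big](I+sM)\Big).$$

Differentiate at $s=0$, placing the derivative of the last expectation on the density. The result is

$$\mathbb E\big[(M\xi)^\top QM\xi\big]=\tau\|M\|_F^2+\mathbb E\big[(\xi^\top M\xi-\operatorname{tr}M)\operatorname{tr}(MQ)\big].$$

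Write $M=\sum_im_ia_ia_i^\top$ with orthonormal $a_i$, and apply Lemma 2.2(a) to each $a_i^\top Qa_i$. The last term is at most

$$C\ell\tau\|M\|_F\|M\|_*\le C\ell\sqrt k\,\tau\|M\|_F^2.$$

By (6),

$$\tau\|u\|^2=\mathbb E[u^\top Qu]\le2\|w\|_B^2+2\mathbb E\big[(M\xi)^\top QM\xi\big]\le C\ell\sqrt k\,\|w\|_B^2.$$

This proves (5). The definition of $\varrho$ now yields

$$\ell|w|\le C\eta\|w\|_B/\varrho\qquad\text{for every direction }w.\tag{7}$$

From now on, let $\theta=\theta_\circ+w$ with $\|w\|_B\le\varrho$. For small $\eta$ we have $\ell|w|\le1$, so $|w|\le1/2$. This proves the assertions about $\Theta$ and $\|S\|$.

**Step 2: the $xx$-block.** Write $A(x,\theta)=\nabla^2_{xx}\Psi_\omega(x,\theta)$. By Lemma 2.2(c) and (7), $A(x_\circ,\theta)$ lies between $(1-C\eta)A$ and $(1+C\eta)A$. Also,

$$\|A(x_\circ+v,\theta)-A(x_\circ,\theta)\|\le L_H\|v\|\le\eta\lambda\cdot\sqrt\lambda\|v\|/\varrho.$$

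Since $A\succeq\lambda I$, the relative change is at most $C\eta$ when $\sqrt\lambda\|v\|\le\varrho$. On a larger ellipsoid we have

$$A(x_\circ+v,\theta)\preceq3A\qquad\text{if }\|v\|_A\le\varrho/\eta.\tag{8}$$

**Step 3: the $\theta\theta$-block as $\theta$ moves.** For a direction $w'=(u',W')$, let

$$\beta(x,\theta)=-\partial_{w'}^2\,\mathbb E_\theta f_\nu(x,y).$$

Concavity in $y$ gives $\beta\ge0$ for all $x$. Changing variables,

$$\beta(x_\circ,\theta)=\mathbb E_\theta\big[(u'+W'y+r(y))^\top Q(y)(u'+W'y+r(y))\big],$$

where $r(y)=-W'(I+W)^{-1}(u+Wy)$. By Lemma 2.2(c), replacing $\mathbb E_\theta$ with $\mathbb E_{\theta_\circ}$ changes this quantity by a factor $1\pm C\eta$.

Write $r(y)=r_0+Zy$. Both $\|r_0\|$ and $\|Z\|_*$ are at most $2\|W'\|_F|w|$. Take a singular value decomposition $Z=\sum_is_ia_ie_i^\top$. The triangle inequality, Lemma 2.2(a), (5) and (7) give

$$\sqrt{\mathbb E[r^\top Qr]}\le\sqrt\tau\|r_0\|+\sum_is_i\sqrt{\mathbb E\big[(e_i^\top\xi)^2a_i^\top Qa_i\big]}\le C\sqrt{\ell\tau}\,\|W'\|_F|w|\le C\eta\|w'\|_B.$$

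Therefore

$$|\beta(x_\circ,\theta)-\beta(x_\circ,\theta_\circ)|\le C\eta\|w'\|_B^2.\tag{9}$$

The entropy term contributes $\tau\sum_i(W'_{ii})^2/(1+W_{ii})^2$, which also changes by a factor $1\pm C\eta$.

**Step 4: the $\theta\theta$-block as $x$ moves.** Fix $v'$ with $\|v'\|_A=\varrho/\eta$, and put $g(t)=\beta(x_\circ+tv',\theta)$. By Lemma 2.2(b),

$$g''(t)=-\mathbb E_\theta\big[q_2\,v'^\top\nabla^2_{xx}f(x_\circ+tv',y)\,v'\big].$$

Lemma 2.2(a), (7) and (8) show that, for $|t|\le1$,

$$|g''(t)|\le C\ell^2|w'|^2\varrho^2/\eta^2\le C\|w'\|_B^2.$$

By (9), $g(0)\le C\|w'\|_B^2$. Since $g(\pm1)\ge0$, Taylor's formula gives

$$|g'(0)|\le g(0)+\tfrac12\max_{|t|\le1}|g''(t)|.$$

This is the argument behind Glaeser's inequality. It follows that $|g'|\le C\|w'\|_B^2$ on $[-1,1]$. After rescaling,

$$|\beta(x_\circ+v,\theta)-\beta(x_\circ,\theta)|\le C\eta\|w'\|_B^2\qquad\text{if }\|v\|_A\le\varrho.$$

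The norm of a symmetric bilinear form is attained on the diagonal. The bound on $g'(0)$ therefore also gives, for all $v',w',w''$,

$$|\partial_{v'}\partial_{w'}\partial_{w''}\Psi_\omega(x_\circ,\theta)|\le C\eta\,\|v'\|_A\|w'\|_B\|w''\|_B/\varrho.\tag{10}$$

**Step 5: the mixed block.** Integrating (10) shows that $\partial_{v'}\partial_{w'}\Psi_\omega$ changes by at most $C\eta\|v'\|_A\|w'\|_B$ between $(x_\circ,\theta_\circ)$ and $(x_\circ,\theta)$.

Between $(x_\circ,\theta)$ and $(x_\circ+v,\theta)$, with $\|v\|_A\le\varrho$, it changes by

$$\int_0^1\mathbb E_\theta\big[q_1\,v'^\top\nabla^2_{xx}f(x_\circ+tv,y)\,v\big]\,dt,$$

where $q_1$ corresponds to $w'$. By Cauchy–Schwarz, Lemma 2.2(a), (7) and (8), the absolute value of this integral is at most

$$C\ell|w'|\,\|v'\|_A\,\varrho\le C\eta\|v'\|_A\|w'\|_B.$$

Every block thus changes by at most $C\eta$ relative to $N$. Choose $\eta$ so that the total is at most $1/20$. □

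### B.3 The proof of Theorem 3.3

All parameters on the segment are admissible. For such parameters, $\varrho(\cdot)/(\sqrt\mu D)$ lies between $P^{-O(1)}$ and $P^{O(1)}$, and $N\preceq\mu P^{O(1)}I$. A successful trial has true gradient norm at most $\mu\varepsilon$. By strong monotonicity, its output is within $\varepsilon$ of the saddle point.

We first show that a trial from $\omega$ to $\omega'$ succeeds if $\mathsf d=\mathsf d(\omega,\omega')\le\varrho(\omega')^2/C$. In the next two paragraphs, $\Psi$, $N$ and $\varrho$ refer to $\omega'$, and $z'=(x',\theta')$ is its saddle point.

**Local convergence.** The matrix $\operatorname{diag}(I,-I)N^{-1/2}\nabla^2\Psi(z')N^{-1/2}$ is the identity plus a skew-symmetric matrix. Its inverse therefore has norm at most one.

Let $\|z-z'\|_N\le\varrho$. Relative to $N$, the computed Hessian at $z$ is within $1/10$ of $\nabla^2\Psi(z')$. The average Hessian on $[z',z]$ is within $1/20$ of it. One Newton step thus satisfies

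$$\|z^+-z'\|_N\le\tfrac16\|z-z'\|_N+2\sqrt\mu\,\varepsilon P^{-C_1}.\tag{11}$$

On this ellipsoid, $\|\nabla^2\Psi\|\le\mu P^{O(1)}$. Hence Step 3, when started in the ellipsoid, stays there and passes the test in Step 4.

**Entering the ellipsoid.** Write $(p,\theta)=(p_\omega,\theta_\omega)$ and $\bar x=c'-\sigma'p$. Evaluating the minimum in $\mathcal L_{\omega'}(p,\theta)$ at $x'$ gives

$$V(\omega')-\mathsf d\le\mathcal L_{\omega'}(p,\theta)\le\Psi(x',\theta)-\frac{\lambda'}2\|\bar x-x'\|^2.$$

Since $\Psi(x',\theta)\le V(\omega')$, we obtain $\lambda'\|\bar x-x'\|^2\le2\mathsf d$ and $\Psi(x',\theta')-\Psi(x',\theta)\le\mathsf d$. Concavity and Theorem 3.2 then give $\|\theta-\theta'\|_B^2\le3\mathsf d$.

Let $x^\sharp$ minimize $\Psi(\cdot,\theta)$. Then

$$\Psi(x',\theta)-\Psi(x^\sharp,\theta)\le V(\omega')-\mathcal L_{\omega'}(p,\theta)\le\mathsf d.$$

Strong convexity gives $\lambda'\|x^\sharp-x'\|^2\le2\mathsf d$. The last assertion of Theorem 3.2 improves this to $\|x^\sharp-x'\|_A^2\le3\mathsf d$.

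Using $\hat z$ in place of $z_\omega$ moves $\bar x$, $\theta$ and $x^\sharp$ by at most $2\varepsilon$, $\varepsilon$ and $\kappa\varepsilon$, respectively. We keep the same names for the perturbed points. All the weighted distances above are then at most $Cr$, where $r=\sqrt{\mathsf d}+\varrho/P$.

Let $\tilde A$ be the Hessian used in Step 2, and let $\bar A$ be the average $xx$-Hessian on $[x^\sharp,\bar x]$. Then $\tilde A\succeq A/2$ and

$$\|\tilde A-\bar A\|\le L_H\|\bar x-x^\sharp\|+\mu/20\le\lambda'.$$

With $\zeta$ denoting the gradient error, the result of Step 2 satisfies

$$x^+-x^\sharp=\tilde A^{-1}\big[(\tilde A-\bar A)(\bar x-x^\sharp)-\zeta\big].$$

Its $A$-norm is at most $Cr$. Thus Step 3 starts within $N$-distance $Cr\le\varrho$ of $z'$, and the trial succeeds.

**Counting trials.** Return to the whole segment, parametrized as $\omega_s$ for $s\in[0,1]$, with $\varrho$ as in the statement. Let $\alpha(s)$ be the slope of the affine function $t\mapsto\mathcal L_{\omega_t}(p_{\omega_s},\theta_{\omega_s})$. This is a subgradient of $t\mapsto V(\omega_t)$ at $s$. Hence $\alpha$ is nondecreasing, and

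$$\mathsf d(\omega_s,\omega_t)=(t-s)(\alpha(t)-\alpha(s)).\tag{12}$$

On a failed interval at depth $i$, the function $\alpha$ increases by at least $2^i\varrho^2/C$. There are therefore at most

$$\min\{2^i,\ C2^{-i}\mathsf d(\omega,\omega')/\varrho^2\}$$

failures at that depth. Summing over $i$ gives $O(\sqrt{\mathsf d(\omega,\omega')}/\varrho)$ failures. Each failure creates two further trials, and each trial takes $O(\log P)$ rounds. □

We record a consequence of (12) and convexity. If $V(\omega_s)$ is within $E$ of an affine function for $s\in[-\frac14,\frac54]$, then

$$\mathsf d(\omega_0,\omega_1)\le16E.\tag{13}$$

## Appendix C The proof of Theorem 4.1

All parameters used by GLEAN are admissible, and $\lambda_{j+1}/\lambda_j\in[1/2,1]$. We have $\lambda_j\ge T^2\mu/32$, $\lambda_j\ge T^2\Delta_j/(64D^2)$ and $T^7\ge(\kappa_HD)^2$. Consequently $\lambda_j^3/L_H^2\ge\Delta_j/(CT)$. The smallest radius $\varrho_j$ encountered in stage $j$ satisfies

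$$\Delta_j/\varrho_j^2\le C\big(T+Jk^{3/2}\ell^4\big).\tag{14}$$

### C.1 Initialization

At the starting point of Step 1, the terms of (2) that do not involve $f$ have zero total gradient. Since $\|S\|_F^2\le\Delta_0/\lambda_0\le2D^2$, the remaining gradient has norm at most $CLD$.

The problem is $\lambda_0$-strongly monotone, and $N\preceq6\lambda_0I$. The initial $N$-distance is therefore at most $CLD/\sqrt{\lambda_0}\le C\sqrt LD/P$. By (14), $\varrho_0\ge\sqrt LD/C$. Hence (11) applies, and Step 1 reaches accuracy $\varepsilon$.

During Step 2, for any $\nu\ge-\mu/4$, inequality (4) and $\|\nabla f(x_0,y_0)\|\le LD$ give

$$-\kappa LD^2+\frac{k\tau_0}2\log\frac{\tau_0}{e(L+\nu)}\le V-f(x_0,y_0)\le\kappa LD^2+\frac{k\tau_0}2\log\frac{\tau_0}{e(\mu+\nu)}.$$

On each segment, extended as in (13), the quantity $\mu+\nu$ changes by a bounded factor. Thus $V$ is within $C\Delta_0$ of a constant, and each of these $O(\log P)$ moves has divergence $O(\Delta_0)$.

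### C.2 Progress in one stage

Drop the index $j$ from $\Delta,R,\lambda,\tau$, and define the convex function

$$\phi(x)=\max_\theta\big\{\mathbb E_\theta f(x,y)+\tau\log\det S\big\}-\frac{k\tau}2\log\frac\tau{eL}.$$

By (4), $\Phi\le\phi\le\Phi+\Delta/(128J)$.

Let $x_{t+1}$ be the exact minimizer of $\phi+\frac\lambda2\|\cdot-c_t\|^2$. Within this stage, $x_0=x_{-1}$ denotes the last exact point of the previous stage, or the starting point if $j=0$. Theorem 3.3 gives $\|\hat x_t-x_t\|\le\varepsilon$. With $d_t=x_t-x_{t-1}$, we therefore have

$$c_t=x_t+\frac{\max\{t-1,0\}}{t+2}\,d_t+e_t,\qquad\|e_t\|\le3\varepsilon.$$

We prove by induction on $j$ that

$$\Phi(x_0)-f^*\le\Delta_j,\qquad\|x_0-x^*\|\le(1+j/J)D.\tag{15}$$

For $j=0$ this follows because $\Phi$ is $2\kappa L$-smooth. By strong convexity, (15) implies $\|x_0-x^*\|\le R$.

The proximal inequality states that, for every $x$,

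$$\phi(x_{t+1})+\frac\lambda2\|x_{t+1}-c_t\|^2+\frac\lambda2\|x_{t+1}-x\|^2\le\phi(x)+\frac\lambda2\|x-c_t\|^2.\tag{16}$$

Put $\delta_t=\phi(x_t)-f^*\ge0$. Let $a_0=0$ and $a_t=(t+1)/2$ for $t\ge1$, and define

$$r_t=x_{t-1}+a_td_t,\qquad\mathcal E_t=\frac2\lambda a_t^2\delta_t+\|r_t-x^*\|^2.$$

Use (16) with $x=(1-1/a_{t+1})x_t+x^*/a_{t+1}$. Convexity and $a_{t+1}^2-a_{t+1}\le a_t^2$ give

$$\mathcal E_{t+1}\le\big(\sqrt{\mathcal E_t}+3a_{t+1}\varepsilon\big)^2+\frac{a_{t+1}\Delta}{64J\lambda}.$$

Since $\sum_{t\le T}a_t\le T^2$, it follows that

$$\sqrt{\mathcal E_t}\le\sqrt{\|x_0-x^*\|^2+R^2/(4J)}+3T^2\varepsilon\qquad(t\le T).$$

For large $C_1$ we have $3T^2\varepsilon\le R/(4J)$. The right side is then at most both $2R$ and $(1+(j+1)/J)D$.

The first bound gives $\delta_T\le8\lambda R^2/T^2=\Delta/2$. The second bounds $\|x_T-x^*\|$, because $x_T$ is a convex combination of $r_1,\dots,r_T$. This proves (15) for the next stage.

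### C.3 Cost of one stage

Put $p_t=\lambda(c_t-x_{t+1})$ and

$$U_t=\delta_t+\frac\lambda2\|d_t\|^2+\frac1{2\lambda}\sum_{s<t}\|p_s\|^2.$$

Taking $x=x_t$ in (16) gives $\sqrt{U_{t+1}}\le\sqrt{U_t}+3\varepsilon\sqrt\lambda$. Hence $U_t\le2\Delta$, so

$$\lambda\|d_t\|^2\le4\Delta,\qquad\sum_{t<T}\|p_t\|^2\le4\lambda\Delta.\tag{17}$$

For $t\ge1$ we have $d_{t+1}-d_t=-\frac3{t+2}d_t+e_t-p_t/\lambda$. By (17),

$$\lambda\sum_{t=1}^{T-1}\|d_{t+1}-d_t\|^2\le C\Delta.\tag{18}$$

The move from $c_{t-1}$ to $c_t$ has divergence

$$\mathsf d_t=\langle p_t-p_{t-1},c_t-c_{t-1}\rangle=\langle p_t-p_{t-1},d_{t+1}\rangle+\|p_t-p_{t-1}\|^2/\lambda.$$

Summation by parts gives

$$\sum_{t=1}^{T-1}\langle p_t-p_{t-1},d_{t+1}\rangle=\langle p_{T-1},d_T\rangle-\langle p_0,d_1\rangle-\sum_{t=1}^{T-1}\langle p_{t-1},d_{t+1}-d_t\rangle.$$

By (17), (18) and Cauchy–Schwarz, $\sum_{t=1}^{T-1}\mathsf d_t\le C\Delta$.

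It remains to bound the first move of the stage, which is trivial for $j=0$. For $j\ge1$, apply (17) to the previous stage. It shows that $\|c-x_0\|^2/\sigma\le C\Delta$ along the entire extended segment of this move. On that segment, (4) gives

$$f^*\le V-\frac{k\tau}2\log\frac\tau{eL}\le\Phi(x_0)+\frac{\|c-x_0\|^2}{2\sigma}+\frac{k\tau}2\log\kappa\le f^*+C\Delta.$$

Here $\tau$ varies by a bounded factor, so $k\tau\log\tau$ is within $C\Delta$ of an affine function. By (13), the first move also has divergence $O(\Delta)$.

By Theorem 3.3, Cauchy–Schwarz and (14), the stage uses

$$O\Big(\big(T+\sqrt{T\Delta}/\varrho_j\big)\log P\Big)=O\Big(\big(T+k^{3/4}\ell^2\sqrt{TJ}\big)\log P\Big)$$

rounds. Summing over $J=O(\log P)$ stages gives the stated bound, which also covers the initialization.

### C.4 Accuracy of the output

Let $(x,b,S)$ be the last exact lifted saddle point. Since $\Delta_J\le\mu D^2/P^2$, inequality (15) gives $\|x-x^*\|\le\sqrt2D/P$.

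Stationarity in $b$ gives

$$\|\nabla_yf(x,b)\|\le L\|S\|_F\le L\sqrt{k\tau/\mu}\le LD/P.$$

Therefore $\|\nabla_yf(x^*,b)\|\le3LD/P$, and $\|b-y^*\|\le3\kappa D/P$. The output is within $\varepsilon$ of $(x,b)$, and hence within $\epsilon D$ of $(x^*,y^*)$. □

## Appendix D The remaining proofs of Section 4

### D.1 The proof of Corollary 4.2

Add $\frac\mu2\|x-x_0\|^2-\frac\mu2\|y-y_0\|^2$ to $f$, with $\mu=\epsilon/(2D)$. Let $z_\mu$ be the new saddle point, let $z^*$ be an original one within distance $D$, and put $z_0=(x_0,y_0)$.

Monotonicity gives $\langle z_0-z_\mu,z_\mu-z^*\rangle\ge0$. Thus $\|z_\mu-z_0\|\le D$ and $\|\nabla f(z_\mu)\|\le\epsilon/2$. Apply Theorem 4.1 to approximate $z_\mu$ within $\epsilon/(2L)$. □

### D.2 The proof of Proposition 4.3

Arjevani et al. (2019, Theorem 1) prove the following for $\mu$-strongly convex functions with an $L$-Lipschitz gradient, an $L_H$-Lipschitz Hessian and initial distance at most $D$. If $\kappa$ and $\kappa_HD$ exceed absolute constants and the dimension is large enough, every deterministic method needs

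$$\Omega\big(\min\{\sqrt\kappa,(\kappa_HD)^{2/7}\}\big)$$

second-order queries to reach function error below $\mu^3/(CL_H^2)$.

For such a function $g$, take $f(x,y)=g(x)-\frac\mu2\|y-y_0\|^2$. One query to $g$ simulates a round of a single-$x$ method. Distance $\epsilon D$ implies function error at most $L\epsilon^2D^2/2$, which is below the required threshold. □

### D.3 The proof of Proposition 4.4

The gradient of $\mathbb E_\theta f$ in $(x,b)$ is $\mathbb E_\theta\nabla f$. Its gradient in $S$ is the lower triangular part of $\mathbb E_\theta[\nabla^2_{yy}f]S$. Both integrands have variance at most $L^2\|S\|_F^2$. The restriction on $\|S\|$ in MOVE bounds this by $(\mu D)^2P^{O(1)}$.

The Hessian is $\mathbb E[M_\xi^\top\nabla^2f\,M_\xi]$, where $M_\xi(v,u,W)=(v,u+W\xi)$. Its integrand has Frobenius norm at most $\sqrt{n_x+k}\,L(1+\|\xi\|^2)$.

By Chebyshev's inequality, $(n_x+k)P^{O(1)}/\delta$ samples make an answer inaccurate with conditional probability at most $\delta/P^C$, for any prescribed absolute $C$. Stop the algorithm at the round bound of Theorem 4.1, which is $P^{O(1)}$, and take a union bound. □

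### D.4 The proof of Proposition 4.5

At a query point, let $A^i=\mathbb E_\theta\nabla^2_{xx}f^i+\lambda I$, and let $\bar A$ be the average of these matrices. Similarity is preserved by averaging over $y$. Hence $Z=\frac1{2m}\sum_i(A^i)^{-1}$ satisfies $\frac13\bar A^{-1}\preceq Z\preceq\bar A^{-1}$.

The matrix $Z_j=\sum_{i<j}(I-Z\bar A)^iZ$ is symmetric, and

$$\bar A\preceq Z_j^{-1}\preceq\big(1-(2/3)^j\big)^{-1}\bar A.$$

For a suitable $j=O(\log P)$, the matrix $Z_j^{-1}$ is therefore an accurate $xx$-block.

The clients send the gradient and the other Hessian blocks exactly. Block elimination then requires only the products of $Z_j$ with the $x$-gradient and with the $O(k^2)$ columns of the mixed block. These take $O(j)$ rounds of $O(n_xk^2)$ numbers each. □

### D.5 The proof of Corollary 4.6

Let $\Pi$ be the projection onto the unit ball, and let $\varphi^*$ be the minimum of $\varphi$ on that ball. Put

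$$\varphi_1(y)=\varphi(y)+\|y-\Pi y\|,\qquad\tilde\varphi(y)=\mathbb E\varphi_1(y+r\xi')+\frac\epsilon8\|y\|^2,\qquad r=\frac\epsilon{16\sqrt k},$$

where $\xi'$ is standard Gaussian. Then $\tilde\varphi$ is $\epsilon/4$-strongly convex and $(2/r+\epsilon/4)$-smooth. It also satisfies

$$\tilde\varphi(y)\ge\varphi(\Pi y)+\frac\epsilon8\|y\|^2,\qquad\min\tilde\varphi\le\varphi^*+\frac\epsilon4.$$

Its minimizer therefore has norm at most $\sqrt2$ and projects to an $\epsilon/4$-minimizer of $\varphi$.

Apply Theorem 4.1 to $f(x,y)=\frac\epsilon8x^2-\tilde\varphi(y)$, with $n_x=1$, $L_H=0$, $D=2$ and relative accuracy $\epsilon/4$. Then project the output onto the ball.

One subgradient $g$ of $\varphi_1$ at $y+r\xi'$ gives unbiased estimates $g$ and $(g\xi'^\top+\xi'g^\top)/(2r)$ of the gradient and Hessian of the smoothed term. Their second moments are polynomial in $k/\epsilon$. The argument of Appendix D.3 thus applies with polynomial batches. □
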